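\documentclass{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,mathpazo,xcolor,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\colorlet{shadecolor}{orange!15}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Quantifying the Hessian Structure of Neural Networks\\ without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Zhang, Yao and Sun showed that, at random initialization, the layerwise Hessians of linear models and 1-hidden-layer networks become block-diagonal as the number of classes $C$ grows. Each large block is a weighted sample covariance matrix whose weights depend on the data. Their proof removes this dependence by Lindeberg interpolation and then uses the generalized Marchenko--Pastur theorem. We give a short, self-contained proof that needs neither. The squared Frobenius norm of a block is a quadratic form in the weights, and one moment estimate evaluates this form for all weights at once, so the dependence plays no role. We keep the original assumptions, modes of convergence and rates, including every width $m\ge3$. The computation also shows that one of the published constants lacks a positive term, which we supply.
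\end{abstract}

\section{Introduction}

When the parameters of a neural network are grouped by neuron, its Hessian is often close to block-diagonal. This observation goes back to \citet{collobert}, and it has been used both to explain Adam and to reduce its memory cost \citep{zhang24a,zhang24b}. \citet{dong} gave a quantitative explanation at random initialization. They found the limiting Frobenius norms of the blocks as the input dimension $d$ and the sample size $N$ grow proportionally, and showed that the off-diagonal blocks are relatively small when the number of classes $C$ is large.

Their argument determines the whole limiting eigenvalue distribution of a block and then reads off its second moment. Most of the effort goes into the dependence between the data and the weights attached to them. Since only one moment is used in the end, we ask:

\begin{center}
{\it Can the block norms be computed without finding the spectrum or removing the dependence?}
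\end{center}

They can. This paper contributes the following.
\begin{itemize}
\item We prove both main theorems of \citet{dong} by elementary means. A single estimate (Lemma~\ref{lem:gram}) replaces their three decoupling lemmas, their three limiting spectral laws, and the expansions of Stieltjes transforms. The only outside tools are textbook inequalities and limit theorems.
\item We justify the exchange of the limit $C\to\infty$ with expectations, for which \citet{dong} give no domination argument. The bounds in Lemmas~\ref{lem:soft} and~\ref{lem:cov} serve this purpose, and they cover the full range $m\ge 3$.
\item We correct the limiting constant for the off-diagonal hidden-layer blocks under cross-entropy loss. No decay rate changes. Section~\ref{sec:main} compares our statements with the printed ones.
\end{itemize}

\paragraph{Notations.} We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $\|Y\|_r=(\E|Y|^r)^{1/r}$ for a random variable $Y$. The ReLU $\sigma(z)=\max(z,0)$ acts entrywise, and $\delta_{ij}$ is the Kronecker delta. The letter $K$ denotes a constant that depends only on the width $m$ and may change from line to line.

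\section{Related works}

\paragraph{Hessian structure analysis} The theorems proved here are due to \citet{dong}, whose interpolation method follows \citet{pastur}. The later account of \citet{zhang26} uses the same strategy. Our evaluation of the large-$C$ constants ends in the same kind of Gaussian integrals as theirs, and our treatment of the output layer is close to theirs.

\paragraph{Spectra of weighted sample covariance matrices} \citet{liao}, \citet{benarous} and \citet{peche} find limiting spectra when the weights depend on projections of the data. For a projection of fixed rank, a finite-rank perturbation gives a quick decoupling; see \citet[Proposition~4]{peche}. This is the shortest earlier route that we know to the spectrum of a block. It still rests on the generalized Marchenko--Pastur theorem, and a further argument is needed to pass from weak convergence to second moments. Our proof has none of these three steps.

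\paragraph{Origins of our tools} The entrywise square of a Gram matrix is known to be close to a multiple of the identity plus a constant matrix. This fact, and the use of a fourth-power trace to prove it, come from the work of \citet{elkaroui} on kernel matrices. \citet[Lemma~2.1]{bandeira} give a sharper bound for data on the sphere. For large $C$, we view the softmax as self-normalized importance sampling, whose error is governed by the second moment of the weights \citep{agapiou}, and we use the lower-tail bound of \citet{maurer}. We claim no novelty for these tools, and we prove below everything that we need from them.

\section{Preliminaries and Intuitive Understanding}

Let $x_1,\dots,x_N\in\R^d$ be the inputs of a classification problem with $C\ge2$ classes. The labels do not enter the Hessian blocks below. For $y\in\R^C$, let
\[
\pi_c(y)=\frac{e^{y_c}}{\sum_{l=1}^Ce^{y_l}},\qquad J_{ij}(y)=\pi_i(y)\big(\delta_{ij}-\pi_j(y)\big).
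\]
We consider the cross-entropy (CE) loss and the mean-square (MSE) loss. The latter carries a factor $1/2$, so that our blocks equal those in \citet{dong}. The indices $i,j$ may coincide unless we say otherwise.

\paragraph{Case 1: linear models.} The model is $x\mapsto Vx$, where $V\in\R^{C\times d}$ has rows $v_c^\top$. Under MSE loss the Hessian is exactly block-diagonal. Under CE loss its $(v_i,v_j)$ block is
\begin{equation}\label{eq:lin}
H_{ij}=\frac1N\sum_{n=1}^NJ_{ij}(Vx_n)\,x_nx_n^\top .
\end{equation}

\paragraph{Case 2: the hidden layer of a network.} The model is $x\mapsto V\sigma(Wx)$, where $W\in\R^{m\times d}$ has rows $w_i^\top$ and $V\in\R^{C\times m}$ has rows $v_c^\top$. For $\ell\in\{\CE,\MSE\}$, the $(w_i,w_j)$ block is
\begin{equation}\label{eq:hid}
H^\ell_{ij}=\frac1N\sum_{n=1}^Nf^\ell_{ij}(Wx_n)\,x_nx_n^\top ,
\end{equation}
where, with $\chi_{ij}(z)=\one(z_i>0,\ z_j>0)$,
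\[
f^\CE_{ij}(z)=\chi_{ij}(z)\big[V^\top J(V\sigma(z))V\big]_{ij},\qquad
f^\MSE_{ij}(z)=\chi_{ij}(z)\big[V^\top V\big]_{ij}.
\]
The matrix $V^\top J(y)V$ is the covariance of $v_1,\dots,v_C$ under the probabilities $\pi_c(y)$. Hence $|f^\ell_{ij}|\le\|V\|_\F^2$ for both losses.

\paragraph{Case 3: the output layer of a network.} Under MSE loss the off-diagonal blocks again vanish. Under CE loss the $(v_i,v_j)$ block is the $m\times m$ matrix
\begin{equation}\label{eq:out}
G_{ij}=\frac1N\sum_{n=1}^NJ_{ij}\big(V\sigma(Wx_n)\big)\,\sigma(Wx_n)\sigma(Wx_n)^\top .
\end{equation}

\begin{snugshade}
\noindent{\bf Intuitive understanding:} the blocks \eqref{eq:lin} and \eqref{eq:hid} have the form $H(\alpha)=\frac1N\sum_n\alpha_nx_nx_n^\top$, and
\begin{equation}\label{eq:quad}
\frac1d\|H(\alpha)\|_\F^2=\frac1{N^2}\sum_{n,l=1}^N\alpha_n\alpha_l\,\frac{(x_n\cdot x_l)^2}{d}.
\end{equation}
For standard Gaussian data, $(x_n\cdot x_l)^2/d$ is about $d$ when $n=l$ and has mean $1$ otherwise. So \eqref{eq:quad} should be close to $d/N$ times the mean square of the weights, plus their squared mean.
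\end{snugshade}

\section{Main Results}\label{sec:main}

We work under the two assumptions of \citet{dong}.

\begin{assum}\label{as:data}
The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors.
\end{assum}

\begin{assum}\label{as:init}
The parameters are centered Gaussians, independent of each other and of the data. In the linear model, the entries of $V$ have variance $1/d$. In the network, the entries of $W$ have variance $1/d$ and those of $V$ have variance $1/m$.
\end{assum}

\begin{thm}[Linear models]\label{thm:lin}
Let Assumptions~\ref{as:data} and~\ref{as:init} hold, fix $C\ge2$, and let $y\sim\mathcal N(0,I_C)$. As $d,N\to\infty$ with $d/N\to\gamma\in(0,\infty)$, almost surely
\[
\frac1d\|H_{ij}\|_\F^2\to g_{ij}:=\gamma\,\E\big[J_{ij}(y)^2\big]+\big(\E J_{ij}(y)\big)^2 .
\]
Moreover, for $i\ne j$,
\[
\lim_{C\to\infty}C^2g_{ii}=\gamma e+1,\qquad \lim_{C\to\infty}C^4g_{ij}=\gamma e^2+1 .
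\]
\end{thm}

The second theorem uses the following constants, for $k\in\{1,2\}$ and $l\in\{0,1,2\}$. They are finite when $m\ge3$.
\[
a_{kl}=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty(xy)^l\exp\Big(\frac{kxy}m-\frac{x^2+y^2}2\Big)dx\,dy,\qquad b_k=\frac34+a_{k0},
\]
\[
A_m=\frac{(m-1)^2}{2^m(m-2)^3m}\Big(\sqrt{\frac m{m-2}}+1\Big)^{m-2},\qquad
B_m=\frac1{m^2}\Big(a_{10}+\frac{a_{11}}m\Big)^2b_1^{m-2}.
\]

\begin{thm}[1-hidden-layer networks]\label{thm:nn}
Let Assumptions~\ref{as:data} and~\ref{as:init} hold, and fix $m\ge3$ and $C\ge2$. Let $z,z'\sim\mathcal N(0,I_m)$ be independent of each other and of $V$, and put
\[
\Phi(f)=\gamma\,\E\big[f(z)^2\big]+\E\big[f(z)f(z')\big],
\]
where the expectations include $V$. As $d,N\to\infty$ with $d/N\to\gamma\in(0,\infty)$,
\begin{gather}
\frac1d\E\|H^\CE_{ij}\|_\F^2\to h_{ij}:=\Phi(f^\CE_{ij}),\qquad
\frac1d\E\|H^\MSE_{ij}\|_\F^2\to u_{ij}:=\Phi(f^\MSE_{ij}),\label{eq:hu}\\
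\E\|G_{ij}\|_\F^2\to q_{ij}:=\E\Big[J_{ij}(V\sigma(z))\,J_{ij}(V\sigma(z'))\,\big(\sigma(z)\cdot\sigma(z')\big)^2\Big].\label{eq:q}
\end{gather}
Moreover, for $i\ne j$, as $C\to\infty$,
\begin{gather}
h_{ii}\to\frac{1+2\gamma}{4m^2},\qquad Ch_{ij}\to\gamma A_m+B_m,\label{eq:hC}\\
\frac{u_{ii}}{C^2}\to\frac{1+2\gamma}{4m^2},\qquad \frac{u_{ij}}C\to\frac{1+4\gamma}{16m^2},\label{eq:uC}\\
\begin{aligned}
C^2q_{ii}&\to ma_{12}b_1^{m-1}+m(m-1)a_{11}^2b_1^{m-2},\\
C^4q_{ij}&\to ma_{22}b_2^{m-1}+m(m-1)a_{21}^2b_2^{m-2}.
\end{aligned}\label{eq:qC}
\end{gather}
\end{thm}

Thus the ratio of off-diagonal to diagonal squared norms has order $1/C^2$ for linear models and for the output layer, and order $1/C$ for the hidden layer under either loss.

\paragraph{Differences from the printed statements.} One difference is substantive. \citet{dong} state that $Ch_{ij}\to\gamma A_m$. By \eqref{eq:hC} this value is too small, since $B_m>1/(16m^2)$. For $f=f_{ij}^\CE$, their proof reaches the correct conditional limit $\gamma\E[f(z)^2\mid V]+(\E[f(z)\mid V])^2$. In averaging over $V$, it replaces the mean of the last term by $(\E f(z))^2$, whereas that mean is $\E[f(z)f(z')]$. The lost term $B_m$ is the counterpart of the term $1/(16m^2)$ in \eqref{eq:uC}. The same step affects their $h_{ii}$ at finite $C$, but not its limit.

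We also fix three misprints, each in agreement with their own proofs. The norms in Theorem~\ref{thm:lin} are squared. The integral in $b_k$ has the factor $1/(2\pi)$ rather than $1/(8\pi)$. The last exponent in \eqref{eq:qC} is $m-2$ rather than $m-1$.

\section{Proof Sketch and Technical Challenges}

\paragraph{First challenge: the weights depend on the data.} The error in our approximation of \eqref{eq:quad} is $\alpha^\top R\alpha/N^2$, for a matrix $R$ built from the data alone. We show that $\|R\|_\op=o(N)$. The approximation then holds for every $\alpha$, however it was produced. In particular, nothing is differentiated, so the jumps of $\chi_{ij}$ cause no difficulty. What remains are averages of scalars.

\paragraph{Second challenge: the softmax denominator.} After normalization, the denominator is an average $Z$ of $C$ independent variables with mean one. Replacing $Z$ by $1$ leads to the stated constants. To justify this inside expectations, we treat the event $\{Z<1/2\}$ separately. Its probability is exponentially small, and outside it $1/Z\le2$.

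\section{Proofs of the main theorems}

We write $Y=O_*(\delta)$ if, for every $r<\infty$, the ratio $\|Y\|_r/\delta$ is bounded uniformly in the growing parameters and in all indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. We use two standard facts.
\begin{itemize}
\item[(F1)] If $Y_1,\dots,Y_n=O_*(1)$ are i.i.d.\ and centered, possibly conditionally on other variables, then $\sum_kY_k=O_*(\sqrt n)$. Indeed, expand $\E(\sum_kY_k)^r$ for even $r$. A term vanishes if some index occurs exactly once. There are $O(n^{r/2})$ other terms, each at most $\E Y_1^r$.
\item[(F2)] If $Y=O_*(N^{-c})$ with $c>0$, then $Y\to0$ almost surely. This follows from Markov's inequality with large $r$ and the Borel--Cantelli lemma, however the different sizes are coupled.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lin}}

The first lemma handles the limit in $d$ and $N$.

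\begin{lem}\label{lem:gram}
Let Assumption~\ref{as:data} hold and let $d/N\to\gamma\in(0,\infty)$. There is $\varepsilon_N=O_*(N^{-1/4})$, depending only on the data, such that for all $\alpha\in\R^N$ simultaneously,
\[
\bigg|\frac1d\|H(\alpha)\|_\F^2-\frac dN\cdot\frac1N\sum_n\alpha_n^2-\Big(\frac1N\sum_n\alpha_n\Big)^2\bigg|\le\varepsilon_N\cdot\frac1N\sum_n\alpha_n^2 .
\]
\end{lem}

\begin{proof}
Let $R_{nl}=(x_n\cdot x_l)^2/d-1-d\delta_{nl}$. By \eqref{eq:quad}, the left side equals $|\alpha^\top R\alpha|/N^2$, so we take $\varepsilon_N=\|R\|_\op/N$.

Put $\tau_n=|x_n|^2/d$ and let $n\ne l$. By (F1), $\tau_n-1=O_*(N^{-1/2})$ and $x_n\cdot x_l=O_*(\sqrt N)$. Hence $R_{nl}=O_*(1)$ and $R_{nn}=d(\tau_n^2-1)-1=O_*(\sqrt N)$, which gives $(R^2)_{nn}=O_*(N)$. Next,
\[
(R^2)_{nl}=R_{nl}(R_{nn}+R_{ll})+\sum_{k\ne n,l}R_{nk}R_{kl}.
\]
Given $x_n$ and $x_l$, the terms of the sum are i.i.d. Since $\E[(a\cdot x_k)^2(b\cdot x_k)^2]=|a|^2|b|^2+2(a\cdot b)^2$ for fixed $a,b$, their conditional mean is
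\[
(\tau_n-1)(\tau_l-1)+2(x_n\cdot x_l)^2/d^2=O_*(1/N).
\]
So $(R^2)_{nl}=O_*(\sqrt N)$ by (F1). As $R$ is symmetric, $\|R\|_\op^4\le\|R^2\|_\F^2=O_*(N^3)$.
\end{proof}

The second lemma handles the limit in $C$, and we set it up for use in both theorems. Let $m\ge1$, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ $\mathcal N(0,I_m)$. For a fixed $s\in\R^m$, define
\[
L_c=e^{s\cdot\xi_c-|s|^2/2},\qquad Z=\frac1C\sum_{c=1}^CL_c,\qquad p_c=\frac{L_c}{CZ},\qquad \rho=e^{|s|^2}.
\]
Thus $(p_c)$ is the softmax of the logits $(s\cdot\xi_c)$. We display the argument $s$ when needed. Completing the square gives
\begin{equation}\label{eq:shift}
\E\big[L_c(s)\varphi(\xi_c)\big]=\E\varphi(\xi+s),\qquad
\E\big[L_c(s)L_c(t)\varphi(\xi_c)\big]=e^{s\cdot t}\,\E\varphi(\xi+s+t)
\end{equation}
for every polynomial $\varphi$. In particular, $\E L_c=1$ and $\E L_c^2=\rho$.

Let $\mathcal B=\{Z<1/2\}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Markov's inequality for $e^{-\lambda CZ}$ with $\lambda=1/(2\rho)$ gives
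\begin{equation}\label{eq:tail}
\Prob(\mathcal B)\le e^{\lambda C/2}\big(1-\lambda+\lambda^2\rho/2\big)^C\le e^{-C/(8\rho)}.
\end{equation}
Consequently, for fixed $\beta,\nu>0$, the quantity $C^\beta\Prob(\mathcal B)^\nu$ tends to $0$ as $C\to\infty$. It is also at most a constant times $\rho^\beta$, because $x^\beta e^{-\nu x/8}$ is bounded in $x=C/\rho$.

\begin{lem}\label{lem:soft}
For $i\ne j$, let $P_{ii}=Cp_i(1-p_i)$ and $P_{ij}=C^2p_ip_j$. As $C\to\infty$, we have $P_{ii}\to L_i$ and $P_{ij}\to L_iL_j$ in $L^2$. For all $C$ and $s$, both $\|P_{ii}\|_2$ and $\|P_{ij}\|_2$ are at most $K\rho$.
\end{lem}

\begin{proof}
Outside $\mathcal B$ we have $P_{ii}\le2L_i$ and $P_{ij}\le4L_iL_j$, and these bounds have $L^2$ norm at most $4\rho$. Since $Z\to1$ almost surely, dominated convergence gives $P_{ii}\one_{\mathcal B^c}\to L_i$ and $P_{ij}\one_{\mathcal B^c}\to L_iL_j$ in $L^2$. The event $\mathcal B$ is symmetric in the classes, and $\sum_cp_c^2\le1$. Averaging over the indices therefore gives
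\[
\E[P_{ii}^2\one_{\mathcal B}]\le C\,\Prob(\mathcal B),\qquad
\E[P_{ij}^2\one_{\mathcal B}]\le\frac{C^4}{C(C-1)}\Prob(\mathcal B)\le2C^2\,\Prob(\mathcal B).
\]
By \eqref{eq:tail}, both tend to $0$ and are at most $K\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\varphi$ be $J_{ij}$ or $J_{ij}^2$; both are bounded and continuous. Given $V$, the vectors $Vx_n$ are i.i.d.\ $\mathcal N(0,VV^\top)$. By (F1) and (F2), almost surely
\[
\frac1N\sum_n\varphi(Vx_n)-\E_y\,\varphi\big((VV^\top)^{1/2}y\big)\to0
\qquad\text{and}\qquad VV^\top\to I_C .
\]
So $\frac1N\sum_n\varphi(Vx_n)\to\E\varphi(y)$ almost surely, by bounded convergence. Also $\varepsilon_N\to0$ almost surely by (F2). Lemma~\ref{lem:gram} with $\alpha_n=J_{ij}(Vx_n)$ now gives the first claim.

For the second claim, apply Lemma~\ref{lem:soft} with $m=1$ and $s=1$, so that $\rho=e$:
\[
C^2g_{ii}=\gamma\,\E P_{ii}^2+(\E P_{ii})^2\to\gamma e+1,\qquad
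C^4g_{ij}=\gamma\,\E P_{ij}^2+(\E P_{ij})^2\to\gamma e^2+1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn}}

We first take the limit in $d$ and $N$ for all blocks together. Let $z_n=Wx_n$. Summing over the columns of $W$ shows that $(z_1,z_2)$ is $d^{-1/2}$ times a sum of $d$ i.i.d.\ centered vectors, with identity covariance and a law that does not depend on $d$. So $(z_1,z_2)$ converges in distribution to $(z,z')$ by the central limit theorem. It is also $O_*(1)$ by (F1), and independent of $V$. By uniform integrability,
\begin{equation}\label{eq:clt}
\E\,\psi(V,z_1,z_2)\to\E\,\psi(V,z,z')
\end{equation}
for every almost everywhere continuous $\psi$ of polynomial growth.

Apply Lemma~\ref{lem:gram} with $\alpha_n=f^\ell_{ij}(z_n)$. The expected error is at most $\E\varepsilon_N\cdot\E\|V\|_\F^4\to0$, so
\[
\frac1d\E\|H^\ell_{ij}\|_\F^2=\frac{d+1}N\,\E\alpha_1^2+\frac{N-1}N\,\E[\alpha_1\alpha_2]+o(1).
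\]
For the output layer, put $\beta_n=J_{ij}(V\sigma(z_n))$ and expand \eqref{eq:out} directly:
\[
\E\|G_{ij}\|_\F^2=\frac1N\,\E\big[\beta_1^2|\sigma(z_1)|^4\big]+\frac{N-1}N\,\E\big[\beta_1\beta_2(\sigma(z_1)\cdot\sigma(z_2))^2\big].
\]
Now \eqref{eq:clt} gives \eqref{eq:hu} and \eqref{eq:q}.

It remains to let $C\to\infty$. From here on, subscripts on $z$ and $z'$ denote coordinates. Set
\[
\xi_c=\sqrt m\,v_c,\qquad s=\sigma(z)/\sqrt m,\qquad t=\sigma(z')/\sqrt m .
\]
Then $\pi_c(V\sigma(z))=p_c(s)$. We apply Lemmas~\ref{lem:soft} and~\ref{lem:cov} conditionally on $z,z'$, and write $\E_\xi$ for the conditional expectation. Since $\rho(s)\le e^{|z|^2/m}$ and $5/(4m)<1/2$ for $m\ge3$,
\begin{equation}\label{eq:int}
\E\big[(1+|z|^2)\,\rho(s)^{5/4}\big]<\infty .
\end{equation}

\subsubsection{Proof for the Hidden-layer Hessian with CE Loss}

For fixed $s$, let $S$ be the covariance matrix of $\xi_1,\dots,\xi_C$ under the probabilities $p_c$, so that $f^\CE_{ij}(z)=\chi_{ij}(z)S_{ij}(s)/m$. With $\eta_c=\xi_c-s$, define
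\[
D_i=\frac1C\sum_{c=1}^CL_c\eta_{ci},\qquad
D_{ij}=\frac1C\sum_{c=1}^CL_c(\eta_{ci}\eta_{cj}-\delta_{ij}),\qquad
T_{ij}=S_{ij}-\delta_{ij}.
\]

\begin{lem}\label{lem:cov}
As $C\to\infty$, we have $\sqrt C\,\|T_{ij}-D_{ij}\|_2\to0$. For all $C$ and $s$, we have $\sqrt C\,\|T_{ij}\|_2\le K\rho^{5/8}$.
\end{lem}

\begin{proof}
By \eqref{eq:shift}, each of $Z-1$, $D_i$ and $D_{ij}$ is an average of $C$ i.i.d.\ centered variables with second moment at most $K(1+|s|^4)\rho\le K\rho^{5/4}$. Let $\Delta$ be the largest absolute value among these averages, over all $i,j$. Then $\sqrt C\,\|\Delta\|_2\le K\rho^{5/8}$. For fixed $s$, (F1) also gives $\Delta^2=O_*(1/C)$. Covariances are invariant under translation, so
\[
T_{ij}=D_{ij}/Z-\mu_i\mu_j,\qquad\text{where }\mu_i=D_i/Z .
\]

\emph{Outside $\mathcal B$.} Here $|\mu_i|\le2\Delta$. Moreover, $S_{ii}\ge0$ gives $\mu_i^2\le1+2\Delta$. Considering the cases $|\mu_i|\le1$ and $|\mu_i|>1$, we get $\mu_i^2\le|\mu_i|+2\Delta\le4\Delta$. Since $|\one_{\mathcal B^c}/Z-1|\le2|Z-1|$ everywhere, it follows that
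\[
|T_{ij}|\one_{\mathcal B^c}\le6\Delta,\qquad |T_{ij}\one_{\mathcal B^c}-D_{ij}|\le6\Delta^2 .
\]
This proves both claims with $T_{ij}\one_{\mathcal B^c}$ in place of $T_{ij}$.

\emph{On $\mathcal B$.} We always have $|T_{ij}|\le1+M$, where $M=\max_{c\le C}|\xi_c|^2$ satisfies $\E M^8\le C\,\E|\xi|^{16}$. By H\"older's inequality,
\[
\sqrt C\,\|T_{ij}\one_{\mathcal B}\|_2\le\sqrt C\,\|1+M\|_8\,\Prob(\mathcal B)^{3/8}\le KC^{5/8}\,\Prob(\mathcal B)^{3/8}.
\]
By \eqref{eq:tail}, this tends to $0$ and is at most $K\rho^{5/8}$.
\end{proof}

For a diagonal block, Lemma~\ref{lem:cov} and \eqref{eq:int} give $\E[T_{ii}(s)^2]\le K/C$. Thus $f_{ii}^\CE(z)\to\one(z_i>0)/m$ in $L^2$, and $h_{ii}\to(\gamma/2+1/4)/m^2$.

Now let $i\ne j$. Independence across classes and \eqref{eq:shift} give
\[
C\,\E_\xi\big[D_{ij}(s)D_{ij}(t)\big]=e^{s\cdot t}(1+s_it_i)(1+s_jt_j)=:\kappa(s,t).
\]
By Lemma~\ref{lem:cov} and the Cauchy--Schwarz inequality, $C\,\E_\xi[T_{ij}(s)T_{ij}(t)]$ tends to $\kappa(s,t)$ and is at most $K\rho(s)^{5/8}\rho(t)^{5/8}$ in absolute value. The same holds with $s$ in place of $t$. By \eqref{eq:int} and dominated convergence,
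\[
m^2Ch_{ij}\to\gamma\,\E\big[\chi_{ij}(z)\kappa(s,s)\big]+\E\big[\chi_{ij}(z)\chi_{ij}(z')\kappa(s,t)\big].
\]
Both expectations factor over the $m$ coordinates. Let $\omega=\sqrt{m/(m-2)}$. In the first expectation, coordinates $i$ and $j$ each contribute
\[
\E\Big[\one(z_i>0)\Big(1+\frac{z_i^2}m\Big)e^{z_i^2/m}\Big]=\frac12\Big(\omega+\frac{\omega^3}m\Big)=\frac{\omega(m-1)}{2(m-2)},
\]
and every other coordinate contributes $(1+\omega)/2$. The product is $m^2A_m$. In the second, coordinates $i$ and $j$ each contribute $a_{10}+a_{11}/m$, and every other coordinate contributes $b_1$. The product is $m^2B_m$. This proves \eqref{eq:hC}.

\subsubsection{Proof for the Hidden-layer Hessian with MSE Loss}

The two factors of $f_{ij}^\MSE(z)$ are independent. For $i\ne j$, we have $\E\chi_{ii}(z)=1/2$ and $\E\chi_{ij}(z)=1/4$. The second moments of $[V^\top V]_{ii}$ and $[V^\top V]_{ij}$ are $C(C+2)/m^2$ and $C/m^2$. Therefore
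\[
u_{ii}=\frac{C(C+2)}{m^2}\Big(\frac\gamma2+\frac14\Big),\qquad
u_{ij}=\frac C{m^2}\Big(\frac\gamma4+\frac1{16}\Big),
\]
which gives \eqref{eq:uC}.

\subsubsection{Proof for the Output-layer Hessian with CE Loss}

Let $Q=\sigma(z)\cdot\sigma(z')=m\,s\cdot t$. For $i\ne j$, \eqref{eq:q} reads
\[
C^2q_{ii}=\E\big[Q^2\,\E_\xi[P_{ii}(s)P_{ii}(t)]\big],\qquad
C^4q_{ij}=\E\big[Q^2\,\E_\xi[P_{ij}(s)P_{ij}(t)]\big].
\]
By Lemma~\ref{lem:soft} and \eqref{eq:shift}, the inner expectations tend to $e^{Q/m}$ and $e^{2Q/m}$, and both are at most $K\rho(s)\rho(t)$. Since $Q^2\le|z|^2|z'|^2$ and $z,z'$ are independent, \eqref{eq:int} allows dominated convergence. The limits are thus $\E[Q^2e^{kQ/m}]$ for $k=1,2$. Finally, $Q$ is a sum of $m$ i.i.d.\ terms $\sigma(z_l)\sigma(z_l')$. Expanding $Q^2$ into $m$ squares and $m(m-1)$ cross terms gives
\[
\E\big[Q^2e^{kQ/m}\big]=ma_{k2}b_k^{m-1}+m(m-1)a_{k1}^2b_k^{m-2}.
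\]
This proves \eqref{eq:qC}, and with it Theorem~\ref{thm:nn}. \qed

\section{Conclusions}

For Gaussian data in the proportional regime, the Frobenius norm of a $d\times d$ Hessian block is asymptotically determined by the mean and the mean square of its weights. This reduces the theorems of \citet{dong} to calculations with scalar averages. Since Lemma~\ref{lem:gram} is uniform in the weights, it also applies to parameters trained on the same data. To follow the block structure of \eqref{eq:lin} and \eqref{eq:hid} along training, it would therefore be enough to follow these two averages for each block. We leave that problem open.

\end{document}
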